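# Bounding Unidentified Coefficients in Structural Equation Models using Orthogonal Biases

Claude

*Autonomous unpublished manuscript*

## Abstract

Auxiliary variables allow known coefficient values to be added to a linear structural equation model. We ask whether the data can contradict such a value when the coefficient is not identified. They can, even in acyclic models whose only assumptions are missing edges. We give a graphical condition under which the bias of least squares is orthogonal to the bias of an estimate built from possibly invalid instruments. Whenever the second estimate exists, the true effects then lie on an ellipsoid that has the two estimates as the ends of a diameter. For given regressors and instruments, the condition is checked by two maximum flows. It is also necessary for generic orthogonality when the regressors include all parents with unknown coefficients and no descendant of the outcome is used. We further exhibit models in which, for almost all parameter values, no coefficient is identified and every coefficient is bounded. On an open set of their parameters, the data refute every additional zero restriction. Finally, we show that it is coNP-hard to decide whether a given unidentified coefficient is bounded for almost all parameter values.

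## 1 Introduction

Linear structural equation models (SEMs) are a standard way to state causal assumptions and to work out what data can reveal under them. Such a model relates observed variables $X$ to error terms $U$ through

$$X=\Lambda X+U .$$

The entries of $\Lambda$ are the *coefficients*. We write $\Omega$ for the covariance matrix of $U$, assumed positive definite, and $\Sigma$ for that of $X$. All models in this paper are *semi-Markovian*, that is, acyclic. Their assumptions are exclusion restrictions, which are zeros in $\Lambda$, and independence restrictions, which are zeros in $\Omega$. We use only covariances, so normality plays no role.

A coefficient is *identified* if $\Sigma$ determines it. Graphical conditions for this include instrumental sets [Brito and Pearl, 2002], the half-trek criterion [Foygel et al., 2012], and their extensions [Weihs et al., 2018; Kumor et al., 2020]. Complete algorithms exist for tree-shaped models [Gupta and Bläser, 2024] and, at greater cost, in general [Dörfler et al., 2024]. Chen et al. [2016] introduced *auxiliary variables* to exploit a further kind of assumption, a known non-zero value. They also noted that a supplied value can have testable implications, and Chen et al. [2017] gave a procedure for deriving them.

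These implications are equations among covariances. They leave open the case in which outside knowledge is most needed, where the supplied value concerns a coefficient that is not identified. *Can the data contradict such a value?* For a single confounded edge they cannot, because every real number is compatible with every $\Sigma$.

We show that in other graphs they can. Take a regression estimate and an instrumental estimate of the same vector of effects. Both may be biased, but the graph can force the two biases to be orthogonal. The difference between the estimates is then the hypotenuse of a right triangle whose legs are the biases, so it bounds both. For example, an unidentified coefficient can be forced to lie between two wrong estimates of it. Theorem 1 gives a graphical condition for orthogonality, with a converse under the restrictions stated in the abstract. Theorem 2 gives unidentified models whose whole set of compatible coefficients is generically an ellipsoid. Theorem 3 shows that recognizing generically bounded coefficients is coNP-hard.

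The closest earlier work is by van Ommen and Mooij [2017], who showed that one four-variable model forces a product of three partial correlations to be non-positive. The same inequality, applied to an auxiliary variable, gives the interval in our first example. The ellipsoid has the geometry of the feasible ellipsoid of restricted least-squares estimates [Leamer, 1978], and its diameter is the contrast used by Hausman [1978]. Other bounds in linear models rest on measurement error [Klepper and Leamer, 1984], assumptions on the sign and size of an instrument's invalidity [Nevo and Rosen, 2012], or low-dimensional confounding [Zheng et al., 2021]. Cinelli et al. [2019] use auxiliary variables to express an effect in terms of sensitivity parameters, whose range the researcher supplies. We know of no earlier graphical criterion that bounds unidentified coefficients from exclusion and independence restrictions alone.

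Section 2 fixes notation. Section 3 introduces balanced pairs and proves the bound. Section 4 studies the reach of such bounds and the cost of recognizing them. Section 5 discusses model testing, surrogate experiments and zero restrictions. Lemmas are proved in the Appendix.

## 2 Preliminaries

The graph $G$ of a model has an edge $v\to w$, with coefficient $\lambda_{vw}$, when $v$ may appear in the equation for $w$. It has an edge $v\leftrightarrow w$ when the errors $u_v,u_w$ may have non-zero covariance $\omega_{vw}$. In that case $v$ and $w$ are *siblings*. Some directed edges may be *known*, meaning that their values are supplied. "Almost all parameter values" means all outside a set of Lebesgue measure zero, with known values counted among the parameters.

A coefficient matrix $\Lambda'$ for $G$ is *compatible* with $\Sigma$ if it has the known values and generates $\Sigma$ together with some error covariance matrix for $G$. The *identified set* of a coefficient is the set of values it takes in compatible matrices. A supplied value is *refuted* if it lies outside the identified set obtained without it. The following description is standard.

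**Lemma 1.** *A coefficient matrix $\Lambda'$ with the known values is compatible with a positive definite $\Sigma$ if and only if the residuals $X-\Lambda'X$ of any two distinct non-siblings are uncorrelated under $\Sigma$.*

The auxiliary variable $v^*$ is $v$ minus the terms of its equation whose coefficients are known [Chen et al., 2016]. It will be convenient to draw $v^*$ as a parent of $v$, so that no paths need to cancel.

**Definition 1 (Expanded Graph).** The *expanded graph* $H$ is obtained from $G$ in two steps.

1. Give each head $v$ of a known edge a new parent $v^*$, with weight 1 on $v^*\to v$, and redirect the unknown edges into $v$ so that they point to $v^*$. For all other nodes, $v^*$ is $v$ itself.
2. Replace each $v\leftrightarrow w$ by a latent node with edges to $v^*$ and $w^*$.

The nodes $v$ and $v^*$ are *observed*. The nodes $v^*$ and the latent nodes are *origins*.

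A *weighting* of $H$ assigns values to the coefficients and to the edges leaving latent nodes. It also gives each origin $r$ an independent noise term $n_r$ of variance $d_r>0$. Every node is the weighted sum of its parents, plus its noise if it is an origin. Thus each weighting determines parameter values $(\Lambda,\Omega)$ for $G$. We write $T_{ar}$ for the sum of the products of weights along directed paths from $r$ to $a$, with $T_{rr}=1$. For sets $A,B$ of observed nodes, $\Sigma_{AB}$ is their matrix of covariances.

**Definition 2.** A set $R$ of origins is *linked* to a set $A$ of the same size if there are $|A|$ node-disjoint directed paths from $R$ onto $A$. Paths of length zero are allowed.

A set linked to both $A$ and $B$ describes a system of treks from $A$ to $B$ with no sided intersection. The next lemma is the expansion behind trek separation [Sullivant et al., 2010].

**Lemma 2.**

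*(a) For sets $A,B$ of $m$ observed nodes,*

$$\det\Sigma_{AB}=\sum_{R}\det T_{AR}\,\det T_{BR}\prod_{r\in R}d_r ,$$

*where $R$ ranges over the sets of $m$ origins.*

*(b) As a polynomial in the weights, $\det T_{AR}$ is non-zero if and only if $R$ is linked to $A$.*

*(c) A polynomial in $(\Lambda,\Omega)$ that vanishes at every weighting is zero.*

*Parts (a) and (b) remain true if a new parentless origin is added whose children are origins.*

## 3 Orthogonal Biases

We begin with an example. Let $G_0$ have the edges

$$x\to y,\qquad p\to x,\quad p\to y,\quad p\to z,\qquad p\leftrightarrow x,\quad p\leftrightarrow y,\quad p\leftrightarrow z ,$$

and let $\beta=\lambda_{xy}$. The covariate $p$ affects every other variable and is confounded with each. Ignoring $p$ leaves back-door paths open, and conditioning on it opens collider paths. The auxiliary variable $z-\lambda_{pz}p$ would be an instrument for $\lambda_{px}$, and $x-\lambda_{px}p$ would be one for $\lambda_{pz}$, but neither can be formed first.

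Scale $p$ to unit variance. Write $\tilde x,\tilde y,\tilde z$ for the residuals after regression on $p$, and $\tilde\sigma$ for their covariances. Assume $\tilde\sigma_{xz}\neq0$. The regression and instrumental estimates of $\beta$ given $p$ are

$$\beta_O=\tilde\sigma_{xy}/\tilde\sigma_{xx},\qquad \beta_I=\tilde\sigma_{zy}/\tilde\sigma_{xz}.$$

The candidate errors of $x,z,y$ are $\tilde x+ap$, $\tilde z+bp$ and $\tilde y-\beta\tilde x+cp$, for arbitrary real $a,b,c,\beta$. By Lemma 1, they are compatible with $\Sigma$ exactly when

$$ab=-\tilde\sigma_{xz},\qquad ac=\tilde\sigma_{xx}(\beta-\beta_O),\qquad bc=\tilde\sigma_{xz}(\beta-\beta_I).$$

Each $a\neq0$ gives one solution, in which

$$\beta=\frac{\tilde\sigma_{xx}\,\beta_O+a^2\beta_I}{\tilde\sigma_{xx}+a^2}. \tag{1}$$

So if $\beta_O\ne\beta_I$, the identified set of $\beta$ is the open interval between the two estimates. For instance, let $\beta=1$, let all error variances be 1, and let the three error covariances be $1/2$. Then $\beta_O=2/3$ and $\beta_I=2$. The data do not identify $\beta$, but they refute the claim that $\beta=0$.

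To generalize this, fix an observed *outcome* $y$ and two sets of $m$ observed nodes, the *regressors* $F$ and the *instruments* $W$, with $y\notin F$. The two sets may overlap, and we also use $F$ and $W$ for the corresponding random vectors.

For $x\in F$, let $\tau_x$ be the sum of the products of weights along directed paths from $x$ to $y$ that contain no other node of $F$. If $y$ and $F$ consist of model variables, $\tau$ is the effect on $y$ of a joint intervention on $F$. If $y=v^*$ and $F$ contains every parent of $v$ whose coefficient is unknown, then $\tau$ lists those coefficients, padded with zeros. When $\Sigma_{WF}$ is invertible, so is $\Sigma_{FF}$, and we can form the two estimates

$$b_O=\Sigma_{FF}^{-1}\Sigma_{Fy},\qquad b_I=\Sigma_{WF}^{-1}\Sigma_{Wy}.$$

**Definition 3 (Balanced Pair).** Let $O$ be the set of origins with a directed path to $y$ that avoids $F$. Let $H^+$ be $H$ with a new origin $h$ and an edge $h\to r$ for each $r\in O$. The pair $(W,F)$ is *balanced* for $y$ if

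(i) some set of $m$ origins of $H$ is linked to both $W$ and $F$, and

(ii) no set of $m$ origins of $H^+$ that contains $h$ is linked to both $W$ and $F$.

The node $h$ stands for the part of $y$ that does not act through $F$. Condition (ii) holds if $h$ has no path to $W$, in which case the instruments are valid. It also holds if $h$ has no path to $F$, in which case the regression is unbiased. The new cases are those in which $h$ reaches both sets.

**Lemma 3.**

*(a) Whether a given pair is balanced can be decided by two maximum-flow computations.*

*(b) Let $C_W,C_F$ be sets of nodes of $H$ with $|C_W|+|C_F|=m$. Suppose that no origin has both a directed path to $W$ avoiding $C_W$ and a directed path to $F$ avoiding $C_F$, and that $h$ has neither. Then (ii) holds.*

**Theorem 1.** *If $(W,F)$ is balanced for $y$, then $\Sigma_{WF}$ is invertible for almost all parameter values, and whenever it is invertible,*

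$$(b_O-\tau)^t\,\Sigma_{FF}\,(b_I-\tau)=0 . \tag{2}$$

*Conversely, suppose that $y=v^*$, that $F$ contains every parent of $v$ whose coefficient is unknown, and that $W\cup F$ contains neither $y$ nor any of its descendants in $H$. If $\Sigma_{WF}$ is invertible and (2) holds for almost all parameter values, then $(W,F)$ is balanced.*

*Proof.* In Lemma 2(a), different sets $R$ carry different monomials in the variances. So by Lemma 2, (i) holds if and only if $\det\Sigma_{WF}$ is a non-zero polynomial in $(\Lambda,\Omega)$. We assume (i) from now on.

Let $e=y-\tau^tF$, and let $f$ and $g$ be the vectors of covariances of $e$ with $W$ and with $F$. Then

$$b_O-\tau=\Sigma_{FF}^{-1}g,\qquad b_I-\tau=\Sigma_{WF}^{-1}f .$$

The left side of (2) is therefore $\Phi/\det\Sigma_{WF}$, where

$$\Phi=g^t\operatorname{adj}(\Sigma_{WF})\,f$$

is a polynomial in $(\Lambda,\Omega)$.

Fix a weighting of $H$. Splitting each path from an origin to $y$ at its last node in $F$, if it has one, gives

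$$e=\sum_{r\in O}\pi_r n_r ,$$

where $\pi_r$ sums the paths from $r$ to $y$ that avoid $F$. Extend the weighting to $H^+$ by giving $h\to r$ the weight $d_r\pi_r$ and giving $h$ the variance $s$. For each observed node $a$,

$$T_{ah}=\sum_{r\in O}T_{ar}\,d_r\pi_r ,$$

which is the covariance of $a$ and $e$ in $H$. Hence the matrix of covariances between $W$ and $F$ in $H^+$ is $\Sigma_{WF}+s\,fg^t$. Its determinant is $\det\Sigma_{WF}+s\,\Phi$. Comparing coefficients of $s$ with Lemma 2(a) for $H^+$ yields

$$\Phi=\sum_{R\ni h}\det T_{WR}\,\det T_{FR}\prod_{r\in R\setminus\{h\}}d_r . \tag{3}$$

If (ii) holds, every term of (3) vanishes by Lemma 2(b). Then $\Phi$ is zero by Lemma 2(c), which proves (2).

Under the hypotheses of the converse, $O$ consists of $y$ and its latent parents. For a latent parent $r$, the number $\pi_r$ is the weight of $r\to y$. No directed path to $W\cup F$ passes through $y$. So the edge $h\to y$ does not occur in (3), and $\pi_r$ occurs only through the weight $d_r\pi_r$ of $h\to r$. The weights that occur in (3) can therefore be chosen independently of one another and of the variances.

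If (ii) fails, some term of (3) is then a non-zero polynomial in these weights, multiplied by a monomial in the variances that no other term has. Thus $\Phi$ is a non-zero polynomial, and (2) fails for almost all parameter values. ∎

The estimates depend only on $\Sigma$ and the known values. So (2) constrains every compatible $\tau$, and completing the square gives explicit bounds.

**Corollary 1.** *Let $(W,F)$ be balanced for $y$, with $\Sigma_{WF}$ invertible. Put*

$$\bar b=(b_O+b_I)/2,\qquad \Delta^2=(b_I-b_O)^t\Sigma_{FF}(b_I-b_O).$$

*Every compatible $\tau$ lies on the ellipsoid*

$$(\tau-\bar b)^t\Sigma_{FF}(\tau-\bar b)=\Delta^2/4 .$$

*In particular, for each $x\in F$,*

$$|\tau_x-\bar b_x|\le\tfrac12\,\Delta\sqrt{(\Sigma_{FF}^{-1})_{xx}} . \tag{4}$$

*If $F=Z\cup\{x\}$ and $W=Z\cup\{z\}$ with $x,z\notin Z$, then $\tau_x$ lies in the closed interval between the regression estimate and the instrumental estimate given $Z$.*

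*Proof.* The ellipsoid is a rewriting of (2), and (4) follows from the Cauchy–Schwarz inequality.

In the last case, the residuals $y-b_O^tF$ and $y-b_I^tF$ are both uncorrelated with $Z$. Their difference is therefore $(b_I-b_O)_x$ times the residual of $x$ on $Z$. That residual has variance $1/(\Sigma_{FF}^{-1})_{xx}$, so the right side of (4) equals $\tfrac12|(b_I-b_O)_x|$. ∎

To see the criterion at work, return to $G_0$ and take $F=\{p,x\}$ and $W=\{p,z\}$. The latent nodes of $p\leftrightarrow x$ and $p\leftrightarrow z$ together are linked to both sets, so (i) holds. Now take $C_W=C_F=\{p\}$. The origins that reach $W$ while avoiding $p$ are $z$ and its latent parent. Those that reach $F$ while avoiding $p$ are $x$ and its latent parent. These lists are disjoint and neither contains $h$, so the pair is balanced. By (1), the resulting bounds are sharp.

## 4 Bounded Models and the Complexity of Bounding

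In this section we show that bounds can cover an entire unidentified model, and that they are hard to recognize in general. We first note why they do not appear in tree-shaped models. The proof uses the linear fractional relations studied by van der Zander et al. [2022].

**Lemma 4.** *If each node has at most one unknown incoming edge, then every identified set is either finite or contains all but finitely many real numbers.*

Both theorems below use graphs with two layers, which Dörfler et al. [2024] used to encode equations by choosing a particular $\Sigma$. Our constructions must work for almost all parameter values, so the structure has to come from the graph.

**Definition 4 (Table Model).** A *table* has cells marked *free*, *fixed* or *zero*, and a list of *tied* pairs of rows. Its graph has a node for each row and each column. The cell in row $v$ and column $p$ contributes the edges $p\to v$ and $p\leftrightarrow v$ if it is free, the edge $p\leftrightarrow v$ if it is fixed, and nothing if it is zero. Two rows are siblings unless they are tied. There are no other edges, and no edge is known.

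Given parameter values, put $a_{vp}=\omega_{vp}/\sqrt{\omega_{pp}}$, and let $a_v$ be row $v$ of this array. Every array that vanishes on the zero cells occurs, since the error variances of the rows can be made large.

**Lemma 5.** *The compatible coefficient matrices of a table model correspond one-to-one to the real arrays $a'$ that agree with $a$ outside the free cells and satisfy*

$$\langle a'_v,a'_w\rangle=\langle a_v,a_w\rangle\quad\text{for all tied pairs }\{v,w\}.$$

*The correspondence is $\lambda'_{pv}=\lambda_{pv}-(a'_{vp}-a_{vp})/\sqrt{\omega_{pp}}$.*

For $k\ge2$, let $G_k$ be the model of the following table, with tied pairs $\{y,w\}$, $\{y,z_j\}$ and $\{w,z_j\}$ for all $j$. It has $2k+3$ variables.

| row | column $p_i$ $(1\le i\le k)$ | column $q$ |
|---|---|---|
| $y$ | free | fixed |
| $w$ | free | fixed |
| $z_j$ $(1\le j\le k)$ | fixed if $i=j$, otherwise zero | free |

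Write $\gamma_i=a'_{yp_i}$, $\gamma^0_i=a_{yp_i}$, $\eta^0_i=a_{wp_i}$ and $c=a_{wq}/a_{yq}$.

**Lemma 6.** *Suppose that all fixed entries of $G_k$ are non-zero. Then the arrays of Lemma 5 correspond one-to-one to the points $\gamma\in\mathbb R^k$ of the sphere*

$$\langle\gamma-\gamma^0,\ \gamma+\eta^0/c\rangle=0 . \tag{5}$$

*The entries $a'_{wp_i}$ and $a'_{z_iq}$ are non-constant affine functions of $\gamma_i$, whose coefficients depend continuously on $a$.*

**Theorem 2.** *For every $k\ge2$, the model $G_k$ has the following properties.*

*(a) For almost all parameter values, the compatible coefficient matrices form an ellipsoid of dimension $k-1$, and the identified set of every coefficient is a compact interval of positive length.*

*(b) The pair $W=\{z_1,\dots,z_k,q\}$, $F=\{p_1,\dots,p_k,w\}$ is balanced for $y$. For almost all parameter values, the compatible vectors $\tau$ are exactly the solutions of (2) with $\tau_w=0$.*

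*(c) For a non-empty open set of parameter values, the covariance matrix is not generated by any model obtained by deleting directed or bidirected edges from $G_k$.*

*Proof.* (a) For almost all parameter values, the fixed entries are non-zero and $\gamma^0\ne-\eta^0/c$. The sphere (5) then has positive radius. By Lemmas 5 and 6, the compatible matrices form an injective affine image of it, and each coefficient is a non-constant affine function of one $\gamma_i$. Since $k\ge2$, each $\gamma_i$ ranges over a compact interval of positive length.

(b) The latent nodes of the edges $z_i\leftrightarrow p_i$ and $q\leftrightarrow w$ form a set linked to both $W$ and $F$. Take $C_W=\{q\}$ and $C_F=\{p_1,\dots,p_k\}$. Only the $z_i$ and their latent parents reach $W$ while avoiding $C_W$. Only $w$ and its latent parents reach $F$ while avoiding $C_F$. These lists are disjoint because $w$ is not a sibling of any $z_i$, and neither contains $h$. So the pair is balanced by Lemma 3(b).

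In the coordinates $\gamma$, equation (2) with $\tau_w=0$ has quadratic part $\langle\gamma,\gamma\rangle$, as does (5). By Theorem 1, it holds on the sphere (5). The difference of the two left sides is thus an affine function that vanishes on a sphere of positive radius. It is zero, so the equations coincide.

(c) Choose parameter values $\theta_0$ at which every edge has a non-zero parameter and $\eta^0=-c\gamma^0$. As the parameters approach $\theta_0$, the diameter $\|\gamma^0+\eta^0/c\|$ of (5) tends to zero. By Lemmas 5 and 6, all compatible matrices $\Lambda'$ then approach the coefficient matrix of $\theta_0$, uniformly. Likewise, their error covariance matrices $(I-\Lambda')\Sigma(I-\Lambda')^t$ approach that of $\theta_0$. Hence, throughout some neighborhood of $\theta_0$, every representation of $\Sigma$ has a non-zero parameter on every edge. ∎

The sphere (5) supplies quantities that can vary but cannot grow. We now use them to encode clauses.

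**Theorem 3.** *Given a semi-Markovian graph with no known edges and one of its directed edges, it is coNP-hard to decide whether the identified set of that coefficient is bounded for almost all parameter values. This holds even for table models in which the identified set contains an interval for almost all parameter values.*

*Proof.* Take a 3-CNF formula with three distinct literals in each clause. We build a table with a column $s_j$ for each literal $j$ and four further columns $s_0,q,r_1,r_2$. Cells that are not mentioned are zero.

There is one row $v_0$, and there are three rows for each Boolean variable, whose literals we call $j$ and $\bar j$:

| row | free in | fixed in |
|---|---|---|
| $v_0$ | $s_0$ and all literal columns | $r_1$ |
| $v^1_j$ | $r_1$ | $s_j,\ r_2$ |
| $v^2_j$ | $r_2$ | $s_{\bar j},\ r_1$ |
| $v^3_j$ | $s_{\bar j}$ | $r_2$ |

We tie $\{v_0,v_j^1\}$, $\{v_j^1,v_j^2\}$, $\{v_j^2,v_j^3\}$ and $\{v_j^3,v_0\}$.

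For each clause $C$, add a copy of the rows and ties of $G_3$, using the column $q$ and the columns of the three literals of $C$. Call its first row $y_C$. Make $y_C$ fixed in $s_0$ as well, and tie it to $v_0$. The construction has polynomial size, and the designated edge is $s_0\to v_0$.

Assume that all fixed entries are non-zero, as they are for almost all parameter values. Write $\xi_0$ and $\xi_j$ for the entries of $a'_{v_0}$ in $s_0$ and $s_j$. By Lemma 5, it suffices to study the possible values of $\xi_0$.

For each Boolean variable, the first three ties give linear equations. In turn, they make the free entries of $v_j^1$, $v_j^2$ and $v_j^3$ non-constant affine functions of $\xi_j$. The fourth tie becomes

$$(\alpha_j\xi_j+\beta_j)\,\xi_{\bar j}=\rho_j,\qquad\alpha_j\ne0 . \tag{6}$$

For each clause, the other rows of its copy of $G_3$ are zero in $s_0$, so Lemma 6 applies. The free entries $\gamma_C\in\mathbb R^3$ of $y_C$ range over a sphere $S_C$ and determine the rest of the copy. The tie with $v_0$ becomes

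$$\langle\xi_C,\gamma_C\rangle+\kappa_C\,\xi_0=\rho_C,\qquad\kappa_C\ne0, \tag{7}$$

where $\xi_C=(\xi_j)_{j\in C}$. The numbers $\alpha_j,\beta_j,\rho_j,\kappa_C,\rho_C$ depend only on $a$. There are no other constraints.

Suppose that $|\xi_0|\to\infty$ along a sequence of solutions. Pass to a subsequence on which each $|\xi_j|$ has a finite or infinite limit, and call $j$ true if the limit is infinite. By (6), $j$ and $\bar j$ are not both true. By (7) and the boundedness of $S_C$, each clause contains a true literal. So the formula is satisfiable. Hence, for an unsatisfiable formula, the identified set is bounded for almost all parameter values.

Now suppose that the formula has a satisfying assignment. Consider the non-empty open set of parameter values for which the fixed entries are non-zero and $\langle\gamma^0,\eta^0\rangle/c>0$ in every copy of $G_3$. By (5), each $S_C$ then encloses a ball of some radius $\epsilon>0$ about the origin of $\mathbb R^3$.

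Fix any real $\xi_0$. For a large number $M$, set $\xi_j=M$ for each true literal, and solve (6) for the opposite literal. Then $\|\xi_C\|\ge M$ for every clause. Since $S_C$ is connected, $\langle\xi_C,\gamma_C\rangle$ takes every value in $[-\epsilon M,\epsilon M]$ on it. So (7) is solvable once $M$ is large enough. On this open set, the identified set is all of $\mathbb R$.

For the last claim, keep each $\xi_j$ at its actual value. For almost all parameter values, each $S_C$ has positive radius, and $\xi_C$ is not normal to it at the actual $\gamma_C$. Then (7) remains solvable for every $\xi_0$ near its actual value, whatever the formula. ∎

A balanced pair whose regressors include all parents of the outcome certifies that the incoming coefficients are bounded for almost all parameter values. Such a certificate can be checked in polynomial time. By Theorem 3, some bounded coefficients have no such certificate, unless NP = coNP.

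## 5 Further Applications

We now return to the use of outside knowledge, and consider model testing, surrogate experiments and zero restrictions.

A value supplied for a coefficient covered by Corollary 1 is refuted if it violates (4). No equality constraint can replace this test. In $G_0$, the covariance matrices for which a given number lies strictly between $\beta_O$ and $\beta_I$ form a non-empty open set. By (1), all of them are compatible with that value of $\beta$. So the value implies no polynomial equation among the covariances, although it can be refuted.

Knowledge of one coefficient can also bound another without identifying it. Add the edge $z\to y$ to $G_0$. The variable

$$u_p-\frac{\omega_{px}}{\omega_{xx}}\,u_x-\frac{\omega_{pz}}{\omega_{zz}}\,u_z$$

is a linear combination of $p,x,z$ that is uncorrelated with $u_x$ and $u_z$. Any multiple of it can be added to the residual of $y$ without violating Lemma 1. So whenever $\omega_{px}\neq0$, the identified set of $\beta$ is the whole real line. Now suppose that an experiment on $z$ supplies $\lambda_{zy}$. The variables $p,x,z$ and $y^*=y-\lambda_{zy}z$ follow $G_0$, so for almost all parameter values $\beta$ is confined to the interval given by (1). A surrogate experiment can thus be informative even when z-identification fails.

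Finally, an unidentified model is often repaired by deleting edges. Van Ommen and Mooij [2017, Theorem 2 and Corollary 3] state that suitable deletions always leave finitely many solutions without changing the equality constraints. Theorem 2(c) shows that this does not extend to the distributions themselves, even if the deletions may be chosen after seeing $\Sigma$. In $G_2$, which has seven variables, the data can refute every deletion while leaving every coefficient unidentified. The true values of the coefficients into $y$, on the other hand, determine all the others by Lemma 6. For these distributions, non-zero knowledge of the kind introduced by Chen et al. [2016] succeeds where no zero restriction can.

## 6 Conclusion

We asked whether data can contradict a value supplied for an unidentified coefficient, and found that missing edges alone can make this possible. Balanced pairs force the biases of two estimates to be orthogonal, which places the true effects on an observable ellipsoid. The resulting bounds are sharp in $G_0$ and for the coefficients into $y$ in $G_k$, though we do not claim sharpness in general. Deciding generic boundedness is coNP-hard. Balanced pairs of bounded size can be found in polynomial time by enumeration, and the complexity of the unrestricted search remains open.

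## Appendix

**Proof of Lemma 1.** The only error covariance matrix that generates $\Sigma$ together with $\Lambda'$ is $(I-\Lambda')\Sigma(I-\Lambda')^t$, the covariance matrix of the residuals. It is positive definite because acyclicity makes $I-\Lambda'$ invertible. So it is admissible exactly when it has the required zeros. ∎

**Proof of Lemma 2.** (a) Each node satisfies $a=\sum_rT_{ar}n_r$, so $\Sigma_{AB}=T_{A\cdot}\operatorname{diag}(d)\,T_{B\cdot}^t$. Apply the Cauchy–Binet formula.

(b) In an acyclic graph, $\det T_{AR}$ is the signed sum, over all systems of node-disjoint directed paths from $R$ onto $A$, of the product of the weights in the system [Lindström, 1973; Gessel and Viennot, 1985]. If there is no such system, the determinant is zero.

Otherwise, it suffices to show that distinct systems give distinct monomials. A system is determined by its edges, and the only constant weights are on the edges $v^*\to v$. Such an edge is the only one leaving $v^*$. It is used exactly when $v^*\notin A$ and either $v^*\in R$ or an edge into $v^*$ is used. So the monomial determines the system.

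Both arguments apply unchanged after adding the new origin.

(c) Give each latent node variance 1, and give its two edges the weights $1$ and $\omega_{vw}$. This reproduces the off-diagonal entries of $\Omega$. If the diagonal entries are large enough, positive variances $d_{v^*}$ reproduce them too. So the weightings cover a non-empty open set of parameter values. ∎

**Proof of Lemma 3.** (a) Take a left and a right copy of $H^+$, and reverse all edges in the left copy. For each origin other than $h$, add an edge from its left copy to its right copy. Give every node capacity 1.

A flow of value $m$ from the left copy of $W$ to the right copy of $F$ is a system of $m$ disjoint paths. The origins at which they cross form a set as in (i), and every such set gives a flow.

Next, add the right copy of $h$ as a source and the left copy of $h$ as a sink. In a flow of value $m+1$, one path runs from $W$ to $h$ on the left, one runs from $h$ to $F$ on the right, and the other $m-1$ cross. The crossing origins together with $h$ form a set forbidden by (ii), and every such set gives a flow. So the pair is balanced exactly when the first maximum flow is $m$ and the second is at most $m$.

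(b) Suppose that a set $R$ containing $h$ is linked to both $W$ and $F$. For each $r\in R$, either its path to $W$ meets $C_W$ or its path to $F$ meets $C_F$. For $h$, both happen. The paths to $W$ are disjoint, as are the paths to $F$. Hence $|C_W|+|C_F|\ge m+1$, a contradiction. ∎

**Proof of Lemma 4.** Write $\lambda_v$ for the unknown coefficient into $v$, if there is one. Each equation of Lemma 1 has the form

$$A\lambda_v\lambda_w+B\lambda_v+C\lambda_w+E=0,$$

where the terms involving an absent unknown are zero. If $AE\ne BC$, the equation makes $\lambda_w$ an invertible linear fractional function of $\lambda_v$. Otherwise, its left side is an affine function of $\lambda_v$ times an affine function of $\lambda_w$. The solution set is therefore a finite union of sets, each defined by linear fractional relations and by equations that fix single unknowns.

Suppose that $\lambda_v$ takes infinitely many values on one of these sets. Every unknown connected to $\lambda_v$ by a chain of relations is a linear fractional function of it. Each defining equation that involves these unknowns becomes a rational equation in $\lambda_v$ with infinitely many solutions, and hence an identity. Keep the remaining unknowns as in any one solution. Every real value of $\lambda_v$, apart from finitely many poles, then extends to a solution. ∎

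**Proof of Lemma 5.** The standardized column variables $\hat p=p/\sqrt{\omega_{pp}}$ are uncorrelated. So the error of row $v$ can be written as

$$u_v=\tilde u_v+\sum_pa_{vp}\,\hat p ,$$

where $\tilde u_v$ is uncorrelated with all columns. Under $\Lambda'$, the residual of $v$ is $\tilde u_v+\sum_pa'_{vp}\hat p$, with $a'$ related to $\Lambda'$ as stated. The free entries of $a'$ are arbitrary and the others are unchanged.

The conditions of Lemma 1 for two columns, and for a row and a column that meet in a zero cell, hold automatically. For a tied pair $\{v,w\}$, the errors $u_v,u_w$ are uncorrelated, so $\tilde u_v$ and $\tilde u_w$ have covariance $-\langle a_v,a_w\rangle$. The residuals therefore have covariance $\langle a'_v,a'_w\rangle-\langle a_v,a_w\rangle$, which Lemma 1 requires to be zero. ∎

**Proof of Lemma 6.** Put $\eta_i=a'_{wp_i}$ and $\delta_i=a'_{z_iq}-a_{z_iq}$. The ties $\{y,z_i\}$ and $\{w,z_i\}$ read

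$$a_{z_ip_i}(\gamma_i-\gamma^0_i)+a_{yq}\,\delta_i=0,\qquad a_{z_ip_i}(\eta_i-\eta^0_i)+a_{wq}\,\delta_i=0 .$$

They are equivalent to

$$\delta_i=-\frac{a_{z_ip_i}}{a_{yq}}(\gamma_i-\gamma_i^0),\qquad \eta_i=\eta^0_i+c(\gamma_i-\gamma^0_i).$$

The remaining tie is $\langle\gamma,\eta\rangle=\langle\gamma^0,\eta^0\rangle$. Substituting for $\eta$ and dividing by $c$ gives (5). ∎

## References

- C. Brito and J. Pearl. Generalized instrumental variables. *UAI*, 2002.
- B. Chen, J. Pearl, and E. Bareinboim. Incorporating knowledge into structural equation models using auxiliary variables. *IJCAI*, 2016. arXiv:1511.02995.
- B. Chen, D. Kumor, and E. Bareinboim. Identification and model testing in linear structural equation models using auxiliary variables. *ICML*, 2017.
- C. Cinelli, D. Kumor, B. Chen, J. Pearl, and E. Bareinboim. Sensitivity analysis of linear structural causal models. *ICML*, 2019.
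- J. Dörfler, B. van der Zander, M. Bläser, and M. Liśkiewicz. On the complexity of identification in linear structural causal models. arXiv:2407.12528, 2024.
- R. Foygel, J. Draisma, and M. Drton. Half-trek criterion for generic identifiability of linear structural equation models. *Annals of Statistics*, 40, 2012.
- I. Gessel and G. Viennot. Binomial determinants, paths, and hook length formulae. *Advances in Mathematics*, 58, 1985.
- A. Gupta and M. Bläser. Identification for tree-shaped structural causal models in polynomial time. *AAAI*, 2024.
- J. Hausman. Specification tests in econometrics. *Econometrica*, 46, 1978.
- S. Klepper and E. Leamer. Consistent sets of estimates for regressions with errors in all variables. *Econometrica*, 52, 1984.
- D. Kumor, C. Cinelli, and E. Bareinboim. Efficient identification in linear structural causal models with auxiliary cutsets. *ICML*, 2020.
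- E. Leamer. *Specification Searches*. Wiley, 1978.
- B. Lindström. On the vector representations of induced matroids. *Bulletin of the London Mathematical Society*, 5, 1973.
- A. Nevo and A. Rosen. Identification with imperfect instruments. *Review of Economics and Statistics*, 94, 2012.
- S. Sullivant, K. Talaska, and J. Draisma. Trek separation for Gaussian graphical models. *Annals of Statistics*, 38, 2010.
- B. van der Zander, M. Wienöbst, M. Bläser, and M. Liśkiewicz. Identification in tree-shaped linear structural causal models. *AISTATS*, 2022.
- T. van Ommen and J. Mooij. Algebraic equivalence of linear structural equation models. *UAI*, 2017. arXiv:1807.03527.
- L. Weihs et al. Determinantal generalizations of instrumental variables. *Journal of Causal Inference*, 6, 2018.
- J. Zheng, A. D'Amour, and A. Franks. Copula-based sensitivity analysis for multi-treatment causal inference with unobserved confounding. arXiv preprint, 2021.
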